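# Neuron Requirements for Convex Classes With a Margin

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

## ABSTRACT

Consider at most $N$ convex pattern classes in the $d$-dimensional unit cube, any two at distance at least $\varepsilon$ in the maximum norm. A first layer of threshold neurons can separate them with one neuron per pair of classes, or with at most $d/\varepsilon$ neurons that quantize the coordinates. We prove that, for $d\ge4$ and $\varepsilon\le1/2$, the better of these designs is optimal in the worst case to within an absolute constant factor. For $d=3$ the lower bound loses a logarithm. For $d\ge6436$ and $N^2\ge d$, we construct classes that require all $(N^2-N)/2$ neurons and have margin of order $d/N^2$. This order is the largest possible. The hyperplanes are allowed to pass through the classes, so the lower bounds hold whatever layers follow the first.

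## INTRODUCTION

A classifier receives measurements of limited range and limited accuracy. If it is to be reliable, patterns from different classes must differ by a detectable amount in at least one measurement. This amount is called the margin. Two designs are then available for the first layer of a threshold network, when there are $N$ convex classes in $[0,1]^d$ with margin $\varepsilon$.

Design 1. Assign one neuron to each of the $\binom N2$ pairs of classes.

Design 2. Ignore the classes, and assign $\lfloor1/\varepsilon\rfloor$ equally spaced thresholds to each coordinate.

For $N=1000$, $d=8$, and $\varepsilon=1/256$, the designs use 499,500 and 2048 neurons. The first exploits only convexity and the second only the margin. We ask whether a design exploiting both can be substantially smaller.

Alltop (Reference 1) studied the requirement without a margin. He obtained the value $\binom N2$ for $N\le d+2$ and the lower bound $(d+1)N-\binom{d+2}2$ for larger $N$. He conjectured that the value $\binom N2$ persists up to $N=2d$.

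That conjecture follows from classical examples. Arbitrarily many convex polytopes in three dimensions can meet pairwise in two-dimensional faces (References 2 and 3), and they can be taken to be Voronoi regions (Reference 4). When the faces lie in distinct planes and the regions are shrunk by a sufficiently small amount, every pair needs a plane of its own. This argument does not tell how large the margin can be.

Van den Berg (Reference 5) also obtains $\binom N2$, from Villanger's configuration of lines, under the rule that each pair of classes be separated by a single hyperplane. A network is not bound by this rule, since several neurons may share the work of separating one pair. Lower bounds involving a margin are known for finite sets of points. Reference 6 gives one of order $\varepsilon^{-1/2}$, apart from logarithmic factors, for points on a sphere at Euclidean distance at least $\varepsilon$.

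It will be shown that the worst case requirement lies between

$$c\,\min\{N^2,\ d/\varepsilon\}\qquad\text{and}\qquad \min\{N^2,\ d/\varepsilon\}$$

for all $d\ge4$, $N\ge2$, and $0<\varepsilon\le1/2$, where $c>0$ is an absolute constant. Thus, on the order of $\sqrt{d/\varepsilon}$ convex classes can be as costly, to within a constant factor, as any number of classes of any shape. For $d\ge6436$, the requirement is exactly $\binom N2$ whenever $\varepsilon\le c\min\{1,d/N^2\}$. No attempt is made to optimize the constants.

Section 2 gives the definitions and the upper bound. Section 3 converts separation into a covering problem. Sections 4 and 5 construct the examples in high and low dimensions.

## NOTATION

We write $R^{(d)}$ for real $d$-dimensional space, $\|x\|$ for the maximum norm, $\|x\|_1$ for the sum of the absolute values of the coordinates, and $|x|$ for the Euclidean norm. Distances are taken in the maximum norm unless otherwise stated. A linear functional is identified with its vector of coefficients. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and lg is the logarithm to base 2.

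DEFINITION 1 (Reference 1). A set $\mathcal H$ of hyperplanes separates a family $\mathcal C$ of disjoint sets if each segment with endpoints in two different members of $\mathcal C$ meets some member of $\mathcal H$. The least size of such an $\mathcal H$ is $\gamma_{min}(\mathcal C)$.

If a segment meets none of the first-layer hyperplanes of a threshold network, its endpoints produce the same output. Hence, a network that distinguishes the members of $\mathcal C$ has at least $\gamma_{min}(\mathcal C)$ first-layer neurons.

DEFINITION 2. A family has margin $\varepsilon$ if $\|x-y\|\ge\varepsilon$ whenever $x$ and $y$ lie in different members. We let

$$\gamma_{maxmin}(d,N,\varepsilon)=\max\{\gamma_{min}(\mathcal C)\},$$

where $\mathcal C$ ranges over the families of at most $N$ compact convex subsets of $[0,1]^d$ with margin $\varepsilon$.

FACT 1. The function $\gamma_{maxmin}$ is nondecreasing in $d$ and $N$, and nonincreasing in $\varepsilon$.

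For the dependence on $d$, take the product of each class with $[0,1]$. A separating set for the products can be restricted to any horizontal slice that is not one of its members.

FACT 2. If a family of $N$ disjoint compact convex sets requires $\binom N2$ hyperplanes, then each subfamily of $N'$ sets requires $\binom{N'}2$.

Otherwise, adding one hyperplane for each remaining pair would separate the whole family with fewer than $\binom N2$.

LEMMA 1.

$$\gamma_{maxmin}(d,N,\varepsilon)\le\min\left\{\binom N2,\ d\lfloor1/\varepsilon\rfloor\right\}.$$

PROOF. Two disjoint compact convex sets are strictly separated by a hyperplane. This gives the first bound. For the second, let $m=\lfloor1/\varepsilon\rfloor$ and use the hyperplanes $x_i=j/(m+1)$ for $1\le i\le d$ and $1\le j\le m$. Their spacing is less than $\varepsilon$. Two points of the cube at distance at least $\varepsilon$ therefore lie strictly on opposite sides of one of them.

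## WALLS AND THRESHOLD NEURONS

In this section we measure how much one neuron contributes to the separation of one pair of classes.

DEFINITION 3. A wall between classes $C_1$ and $C_2$ in $R^{(d)}$ is a pair $\omega=(W,v)$ satisfying

$$W+v\subseteq C_1,\qquad W-v\subseteq C_2.$$

Here $W$ is a compact, convex, centrally symmetric set of dimension $d-1$, and $v$ is not parallel to it. The prism of $\omega$ is the union of the segments $[z-v,z+v]$ for $z\in W$. With $z_0$ the center of $W$, the half-width of $\omega$ for a vector $a$ is

$$w_\omega(a)=\max\{a\cdot(z-z_0):z\in W\}.$$

DEFINITION 4. The share of a hyperplane $H=\{z:a\cdot z=b\}$ in $\omega$ is zero if $H$ misses the prism. Otherwise it is

$$s(H,\omega)=\min\left\{1,\ \frac{|a\cdot v|}{w_\omega(a)}\right\}.$$

The numerator and denominator cannot both vanish. When the denominator vanishes, the minimum is taken to be 1.

A plank is a set $\{z:|a\cdot z-b|\le t\}$ with $a\ne0$. Its relative width in a convex body is $2t$ divided by the length of the range of $a\cdot z$ on the body.

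THEOREM 1. Ball's Plank Theorem (Reference 7). If finitely many planks cover a centrally symmetric convex body, their relative widths have sum at least 1.

LEMMA 2. If a finite set $\mathcal H$ separates $\mathcal C$, and $\omega$ is a wall between two members of $\mathcal C$, then

$$\sum_{H\in\mathcal H}s(H,\omega)\ge1.$$

PROOF. We may assume that every share is less than 1. The hyperplane $a\cdot z=b$ meets $[z-v,z+v]$ exactly when $|a\cdot z-b|\le|a\cdot v|$. Each member of $\mathcal H$ that meets the prism thus defines a plank in the affine hull of $W$, with relative width equal to its share. These planks cover $W$, and Theorem 1 applies.

EXAMPLE 1. Let $d=\binom N2$, and label the coordinates $x_{ij}$ for $i<j$. Let $C_i$ be the box in the unit cube defined by

$$x_{ij}\le1/4\ \text{ for } j>i,\qquad x_{ji}\ge3/4\ \text{ for } j<i.$$

This family has margin $1/2$. For the wall between $C_i$ and $C_j$, set $x_{ij}=1/2$ and let $v$ have length $1/4$ along that coordinate. Each other coordinate is restricted by at most one of the two boxes, so it may range over an interval of length $1/4$.

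If $\|a\|_1=1$, the half-width of this wall is at least $(1-|a_{ij}|)/8$. The share is then at most $4|a_{ij}|$ unless $|a_{ij}|>1/2$, which happens for at most one pair. The shares of a hyperplane therefore total at most 5, and Lemma 2 gives

$$\gamma_{min}(\mathcal C)\ge\frac15\binom N2.$$

REMARKS. The plank theorem supplies the correct dependence on $d$. A hyperplane through the center of the cube with equal weights meets a random axis-parallel segment of length $\varepsilon$ with probability of order $\varepsilon/\sqrt d$. The corresponding relative width is only of order $\varepsilon/d$. Plank arguments were used earlier by Yehuda and Yehudayoff for the problem of slicing all edges of the cube (Reference 8).

## SEPARATION IN HIGH DIMENSIONS

Example 1 spends a coordinate on every pair of classes. To accommodate more classes, we divide them into $g$ groups of $k$ and spend a coordinate on every pair of groups. Each group also receives a fixed number of coordinates, which are read as the coefficients of a polynomial. Products of squared distances will make any two members of a group adjacent. This device comes from the theory of neighborly polytopes and embeddings (References 9 and 10).

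Fix integers $g\ge1$ and $n\ge2$, and put

$$\delta=1/n,\qquad U=\{\delta,2\delta,\dots,1\}^8,\qquad k=n^8,\qquad \eta=\kappa/k^2=\kappa\delta^{16}.$$

Here $\kappa$ is a small absolute constant, to be fixed last. No constant $c$ or $C$ depends on $\kappa$ until then.

Let $V$ be the space of polynomials of degree at most 7 in $t=(t_1,\dots,t_8)$. Its dimension is $D=\binom{15}7=6435$. Polynomials are identified with their vectors of coefficients.

DEFINITION 5. For a set $S$ of one or two points of $U$, let

$$P_S(t)=\prod_{u\in S}|t-u|^2,$$

$$F(S)=\{Q\in V:\ \|Q\|\le1,\ \text{and}\ |Q(t)|\le P_S(t)\ \text{for all}\ t\in U\}.$$

For a linear functional $\ell$ on $V$, let $|\ell|_S=\max\{\ell(Q):Q\in F(S)\}$.

The set $F(S)$ is compact, convex, and symmetric about the origin. Its members vanish on $S$. Also, $P_S\ge\delta^4$ on $U-S$.

LEMMA 3. (a) If $S$ and $S'$ are disjoint and at distance $\Delta$, then

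$$\|\ell\|_1\le C\Delta^{-7}\,(|\ell|_S+|\ell|_{S'}).$$

(b) If $S$ and $S'$ are two-point sets with exactly one common point, then

$$\|\ell\|_1\le C\delta^{-7}\,(|\ell|_S+|\ell|_{S'}+|\ell(1)|).$$

PROOF. See the Appendix.

We now construct the classes. A pattern $z$ consists of polynomials $y_1,\dots,y_g\in V$, called tags, and real numbers $x_{pq}$ for $1\le p\le q\le g$, called links. The dimension of the pattern space is

$$gD+g(g+1)/2\le6436\,g^2.$$

The class labels are the pairs $(p,u)$ with $1\le p\le g$ and $u\in U$, ordered lexicographically. For $\alpha=(p,u)<\beta=(q,u')$, define the linear discriminant

$$\phi_{\alpha\beta}(z)=\begin{cases}x_{pq}+y_q(u')-y_p(u)&\text{if } p<q,\\[4pt] x_{pp}+\dfrac{y_p(u')-y_p(u)}{\|u'-u\|}&\text{if } p=q,\end{cases}$$

and let $\phi_{\beta\alpha}=-\phi_{\alpha\beta}$. On the unit cube, each monomial in $V$ is bounded by 1 and has Lipschitz constant at most 7. Hence,

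$$\|\phi_{\alpha\beta}\|_1\le\Lambda,\qquad\text{where }\Lambda=7D+1.$$

Let $Y$ be an absolute constant with $2\|P_S\|+2\le Y$ for all $S$, and put $J=\Lambda Y+3$.

DEFINITION 6. The class with label $\alpha$ is the polytope

$$C_\alpha=\{z:\ \|z\|\le J+2,\ \text{and}\ \phi_{\alpha\beta}(z)\ge\eta\ \text{for all}\ \beta\ne\alpha\}.$$

FACT 3. The $gk$ classes have margin $2\eta/\Lambda$.

Indeed, $\phi_{\alpha\beta}$ is at least $\eta$ on $C_\alpha$ and at most $-\eta$ on $C_\beta$.

Next we construct one wall $\omega$ for each pair $\alpha<\beta$, and write $\phi_\omega=\phi_{\alpha\beta}$. A group is active for $\omega$ if it contains $\alpha$ or $\beta$. For an active group $p$, let $S_p$ be the set of $u$ for which $(p,u)\in\{\alpha,\beta\}$. Let $E_\omega$ be the set of patterns of the following form.

(i) For each active $p$, we have $x_{pp}=0$ and $y_p=2P_{S_p}+Q_p+h_p$, where $Q_p\in F(S_p)$ and $h_p\in[-1,1]$.

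(ii) If there are two active groups $p<q$, then $x_{pq}=h_p-h_q$.

(iii) For each inactive $p$, the tag $y_p$ is arbitrary subject to $\|y_p\|\le1$.

(iv) A link $x_{pq}$ with at least one inactive index is called remote. It ranges over $[-J-1,-J+1]$ if $q$ is active, and over $[J-1,J+1]$ otherwise.

The set $E_\omega$ is compact, convex, and centrally symmetric, and $\phi_\omega$ vanishes on it. We put

$$W_\omega=E_\omega+\{\xi:\ \phi_\omega(\xi)=0,\ \|\xi\|\le\delta^4/(4\Lambda)\}. \tag{1}$$

If there are two active groups $p<q$, the home of $\omega$ is the link $x_{pq}$. In this case $v_\omega$ has value $\eta$ in that coordinate and is zero elsewhere.

If there is one active group $p$, the home of $\omega$ is the tag $y_p$. Write $S_p=\{u,u'\}$, and choose $i$ with $|u_i-u_i'|=\|u-u'\|$. In this case $v_\omega$ has $y_p=\pm\eta t_i$ and is zero elsewhere.

With the proper choice of sign, we have in both cases

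$$\|v_\omega\|=\eta,\qquad\phi_\omega(v_\omega)=\eta.$$

At most $k^2$ walls have the same home.

LEMMA 4. For sufficiently small $\kappa$, the pair $(W_\omega,v_\omega)$ is a wall between $C_\alpha$ and $C_\beta$. Every discriminant whose link is remote for $\omega$ has absolute value greater than 1 on the prism of $\omega$.

PROOF. On $E_\omega$ all tags have norm at most $Y$. A discriminant with a remote link therefore has the sign of its link term, and has absolute value at least $J-1-\Lambda Y=2$.

Let $\nu=(r,t)$ be a third label. We claim that $\phi_{\alpha\nu}$ and $\phi_{\beta\nu}$ are at least $\delta^4$ on $E_\omega$. If $r$ is inactive, this follows from the signs chosen in (iv). If $r$ is active, (i) and (ii) show that each discriminant equals $y_r(t)-h_r$, possibly divided by a positive number at most 1. Since $t\notin S_r$,

$$y_r(t)-h_r\ge P_{S_r}(t)\ge\delta^4.$$

Passing from $E_\omega$ to the prism changes any discriminant by at most $\delta^4/4+\Lambda\eta\le\delta^4/2$. The prism lies in the cube $\|z\|\le J+2$, and $\delta^4/2\ge\eta$. Finally, $\phi_\omega=\pm\eta$ on $W_\omega\pm v_\omega$. Both assertions follow.

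For a vector $a$ and a home $B$, let $A_B$ be the sum of the absolute values of the coordinates of $a$ in $B$. If $\omega$ has home $B$, then

$$|a\cdot v_\omega|\le\eta A_B. \tag{2}$$

Two walls $\omega$ and $\omega'$ with the same home have the same active groups. Let $\Delta(\omega,\omega')$ be the largest of $\delta$ and the distances between $S_p$ and $S_p'$ for active $p$. The next lemma says that two such walls cannot both be narrow for the same hyperplane.

LEMMA 5. If $\omega$ and $\omega'$ are distinct walls with home $B$, then for every $a$,

$$w_\omega(a)+w_{\omega'}(a)\ge c\,\Delta(\omega,\omega')^7A_B. \tag{3}$$

Moreover, for fixed $\omega$, summation over the other walls with home $B$ gives

$$\sum_{\omega'}\Delta(\omega,\omega')^{-7}\le Ck^2. \tag{4}$$

PROOF. Let $p$ be active, and let $\ell$ be the restriction of $a$ to the tag $y_p$. Varying $Q_p$ alone shows that

$$w_\omega(a)\ge|\ell|_{S_p},\qquad w_{\omega'}(a)\ge|\ell|_{S_p'}.$$

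If $B$ is the tag $y_p$, varying $h_p$ gives $w_\omega(a)\ge|\ell(1)|$. Equation 3 then follows from Lemma 3.

If $B$ is a link, choose the active $p$ so that the singletons $S_p$ and $S_p'$ are at distance $\Delta=\Delta(\omega,\omega')$. Varying $h_p$ also moves the link, so $A_B\le w_\omega(a)+|\ell(1)|$. Lemma 3(a) bounds $|\ell(1)|$ by $C\Delta^{-7}(w_\omega(a)+w_{\omega'}(a))$. This again gives Equation 3.

At most $Cj^7$ points of $U$ are at distance $j\delta$ from a given $u\in U$. Hence,

$$\sum_{u'\in U}\max\{\delta,\|u-u'\|\}^{-7}\le n^7(1+Cn)\le Ck.$$

Fix an active $p$. There are at most two points $u\in S_p$, and each $u'\in U$ belongs to $S_p'$ for at most $k$ walls with home $B$. Equation 4 follows.

LEMMA 6. For each hyperplane, the sum of its shares in all but at most two of the walls is at most $C\kappa$.

PROOF. Let $a$ be a normal vector. We treat the two kinds of home, tags and links, separately. Let $A$ be the sum of $A_B$ over all homes of one kind. If $A=0$, all the corresponding shares vanish.

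Suppose that $A>0$ and that $\omega$ has home $B$ of this kind. By (iii) and (iv), every coordinate in the other homes of this kind ranges independently over an interval of length 2 in $E_\omega$. Thus,

$$w_\omega(a)\ge A-A_B.$$

If $A_B\le A/2$, Equation 2 bounds the share by $2\eta A_B/A$. All such shares together total at most $2k^2\eta=2\kappa$.

At most one home of this kind has $A_B>A/2$. Among its walls, omit a wall $\omega_0$ of least half-width. By Equations 2 and 3, the share in any other wall $\omega$ with this home is at most $C\eta\,\Delta(\omega_0,\omega)^{-7}$. By Equation 4, these shares total at most $C\kappa$.

Lemma 6 already shows that a constant fraction of $\binom{gk}2$ hyperplanes is required. For the exact number, we must also show that hyperplanes serving other walls cannot combine to cover an additional one.

DEFINITION 7. A hyperplane $H$ is attached to $\omega$ if $s(H,\omega)>1/8$.

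LEMMA 7. Let $\kappa$ be sufficiently small, and fix a wall $\omega'$. For each wall $\omega$ in some collection not containing $\omega'$, let $H_\omega$ be a hyperplane attached to $\omega$. Then

$$\sum_\omega s(H_\omega,\omega')\le C\kappa.$$

PROOF. Consider one $H_\omega$, with normal $a$ scaled so that $\|a\|_1=1$. Let $B$ be the home of $\omega$. Attachment and Equation 2 give $A_B>0$ and

$$w_\omega(a)\le8\eta A_B\le8\eta. \tag{5}$$

By linear programming duality,

$$\min_\lambda\|a-\lambda\phi_\omega\|_1=\max\{a\cdot\xi:\ \phi_\omega(\xi)=0,\ \|\xi\|\le1\}.$$

Equations 1 and 5 therefore allow us to write

$$a=\lambda\phi_\omega+e,\qquad\|e\|_1\le\sigma=32\Lambda\eta\delta^{-4}.$$

For small $\kappa$ we have $\sigma\le1/(4\Lambda)$, and consequently $|\lambda|\ge1/(2\Lambda)$. There are three cases.

Case 1. The link of $\phi_\omega$ is remote for $\omega'$.

The hyperplane $H_\omega$ contains a point of the prism of $\omega$, where $|\phi_\omega|\le\eta$. Every $z\in H_\omega$ with $\|z\|\le J+2$ thus satisfies

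$$|\phi_\omega(z)|\le\eta+4\Lambda(J+2)\sigma<1.$$

By Lemma 4, $H_\omega$ misses the prism of $\omega'$, and its share is zero.

Case 2. The walls $\omega$ and $\omega'$ have the same home.

Since $\eta\le\kappa\delta^7$, Equations 3 and 5 give $w_{\omega'}(a)\ge c\,\Delta(\omega,\omega')^7A_B$. The share is at most $C\eta\,\Delta(\omega,\omega')^{-7}$. By Equation 4, the shares in this case total at most $C\kappa$.

Case 3. Neither of the preceding cases applies.

Then $\omega$ has a single active group $p$, and $\omega'$ has two active groups, one of which is $p$. The link $x_{pp}$ has coefficient 1 in $\phi_\omega$. Its coefficient in $a$ therefore has absolute value at least $|\lambda|-\sigma\ge1/(4\Lambda)$. This link does not occur in $\phi_{\omega'}$, so Equation 1 gives

$$w_{\omega'}(a)\ge\delta^4/(16\Lambda^2).$$

The home of $\omega'$ does not occur in $\phi_\omega$, so $|a\cdot v_{\omega'}|\le\eta\sigma$. The share is thus at most $C\eta^2\delta^{-8}\le\eta$. At most $2\binom k2\le k^2$ walls fall under this case, and their shares total at most $\kappa$.

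We now fix $\kappa$ so that the preceding lemmas hold and the bounds in Lemmas 6 and 7 are at most $1/8$.

LEMMA 8. The classes of Definition 6 require $\binom{gk}2$ hyperplanes.

PROOF. Let $\mathcal H$ be a finite separating set. By Lemma 7, no hyperplane is attached to two walls. For each wall having an attached member of $\mathcal H$, choose one such member as its representative. Let $m$ be the number of walls without a representative, and let $r$ be the number of members of $\mathcal H$ not chosen. Then

$$|\mathcal H|=\binom{gk}2-m+r.$$

By Lemma 2, each of the $m$ walls receives shares totaling at least 1. By Lemma 7, at most $1/8$ comes from representatives, so at least $7/8$ comes from the other $r$ hyperplanes.

None of those $r$ hyperplanes is attached to any of the $m$ walls. By Lemma 6, each therefore contributes at most $2/8+1/8$ to all $m$ walls together. Hence $3r\ge7m$, and so $r\ge m$.

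THEOREM 2. There is an absolute constant $c_0>0$ such that

$$\gamma_{maxmin}(d,N,\varepsilon)=\binom N2$$

whenever $d\ge6436$, $N\ge2$, and $0<\varepsilon\le c_0\min\{1,d/N^2\}$. The equality fails whenever $\varepsilon>d/\binom N2$.

PROOF. Take $g=\lfloor\sqrt{d/6436}\rfloor$, and let $n\ge2$ be least with $gn^8\ge N$. Then

$$k\le2^8\max\{1,N/g\},\qquad\text{so}\qquad k^{-2}\ge c\min\{1,d/N^2\}.$$

Retain $N$ of the classes, and rescale the cube $\|z\|\le J+2$ to the unit cube. By Fact 3, the margin is at least $c/k^2$. Lemma 8, together with Facts 1 and 2, gives the lower bound. The remaining assertions follow from Lemma 1.

## SEPARATION IN LOW DIMENSIONS

In bounded dimension a volume estimate can replace the plank theorem. We place two sets of classes on opposite sides of a saddle, in the spirit of Chazelle's polyhedron (Reference 11).

LEMMA 9. Let $m\in\{1,2\}$, and let $k=n^m$ for a positive integer $n$. Then

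$$\gamma_{maxmin}\left(m+2,\ 2k,\ \frac1{42k^2}\right)\ge\begin{cases}ck^2&\text{if } m=2,\\ ck^2/\lg(2k)&\text{if } m=1.\end{cases}$$

PROOF. Put $\delta=1/n$ and $\tau=1/k^2$. The patterns are the triples

$$(y,s,z)\in[0,1]^m\times[0,1]\times[-3,3].$$

Divide $[0,1]^m$ into $k$ cubes of side $\delta$. For each center $u$, let $Y_u$ be the concentric closed cube of side $\delta/2$. Divide $[0,1]$ into $k$ equal intervals. For each center $t$, let $I_t$ be the concentric closed interval of length $1/(2k)$. Define

$$f(y)=\max_u\,(2u\cdot y-|u|^2),\qquad G(y,s)=f(y)-s^2.$$

The function $f$ is convex, and it equals $2u\cdot y-|u|^2$ on $Y_u$. The following $2k$ sets of patterns are therefore compact and convex:

$$A_u=\{y\in Y_u,\ \ z\le G(y,s)-\tau\},$$

$$B_t=\{s\in I_t,\ \ z\ge f(y)-2ts+t^2\}.$$

The lower boundary of $B_t$ is $z=G+(s-t)^2$, which lies between $G$ and $G+\tau$. The function $z-G$ has Lipschitz constant at most 7. Thus $A_u$ and $B_t$ are at distance at least $\tau/7$. Two sets of the same type are at distance at least $1/(2k)$. After the last coordinate is rescaled to $[0,1]$, the family has margin $\tau/42$.

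For $y\in Y_u$ and $s\in I_t$, the vertical segment from height $G-\tau$ to height $G+\tau$ joins $A_u$ to $B_t$. The base points $(y,s)$ of these segments have total volume at least $1/8$. We bound the volume of those whose segments meet a given hyperplane.

For a vertical hyperplane this volume is zero. For any other hyperplane, the base points in question satisfy

$$|f(y)-2\alpha\cdot y-(s-\beta)^2-b|\le\tau \tag{6}$$

for some vector $\alpha$ and scalars $\beta$ and $b$.

Suppose first that $m=2$, so that $\tau=\delta^4$. Put $r_u=|u-\alpha|$. On $Y_u$ we have

$$f(y)-2\alpha\cdot y=r_u^2-|\alpha|^2+2(u-\alpha)\cdot(y-u).$$

At most nine centers have $r_u<\delta$. For fixed $y$, Equation 6 holds on a set of $s$ of length at most $2\sqrt{2\tau}$. These centers therefore contribute volume at most $C\delta^2\sqrt\tau=C\tau$.

For the other centers, fix $s$. The solutions of Equation 6 in $Y_u$ lie in a strip of Euclidean width $\tau/r_u$, so they have area at most $\delta\tau/r_u$. Solutions exist only if

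$$|r_u^2-b'|\le\tau+\delta r_u\le2\delta r_u,$$

where $b'$ does not depend on $u$. Two centers satisfying this inequality have $|r_u-r_{u'}|\le2\delta$. Let $r\ge\delta$ be the least value of $r_u$ among these centers. Their grid squares lie in an annulus with radii $r-\delta$ and $r+3\delta$, so there are at most $16\pi r/\delta$ of them. The total area is at most $16\pi\tau$.

Integrating over $s$, we find that each hyperplane accounts for volume at most $C\tau$. At least $c/\tau=ck^2$ hyperplanes are required.

Now suppose that $m=1$. Then $|f(y)-y^2|\le\tau$. Put

$$\xi=(y-\alpha)+(s-\beta),\qquad\zeta=(y-\alpha)-(s-\beta).$$

Equation 6 implies $|\xi\zeta-b'|\le2\tau$ for a constant $b'$. Each of $\xi$ and $\zeta$ ranges over an interval of length 2, so the area is at most

$$\int_{-1}^{1}\min\{2,\ 4\tau/|\xi|\}\,d\xi\le C\tau\lg(2k).$$

This gives the second bound.

Combining the three constructions gives the following theorem.

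THEOREM 3. Let $N\ge2$ and $0<\varepsilon\le1/2$, and put $M=\min\{N^2,d/\varepsilon\}$. There is an absolute constant $c>0$ such that

$$cM\le\gamma_{maxmin}(d,N,\varepsilon)\le M\qquad\text{for } d\ge4,$$

$$cM/\lg M\le\gamma_{maxmin}(d,N,\varepsilon)\le M\qquad\text{for } d=3.$$

PROOF. The upper bounds follow from Lemma 1. For the lower bounds we use Fact 1 throughout.

Let $d\ge6436$. If $\varepsilon\le c_0$, apply Theorem 2 with $\min\{N,\lfloor\sqrt{c_0d/\varepsilon}\rfloor\}$ classes. If $\varepsilon>c_0$, then $M\le C\min\{N^2,d\}$, and it suffices to apply Example 1 with $\min\{N,\lfloor\sqrt d\rfloor\}$ classes.

Let $3\le d<6436$, so that $M\le C\min\{N^2,1/\varepsilon\}$. If $\varepsilon>1/42$, then $M$ is bounded, and two one-point classes suffice. Otherwise, take $m=1$ for $d=3$ and $m=2$ for $d\ge4$. Choose the largest $k=n^m$ satisfying $2k\le N$ and $42k^2\le1/\varepsilon$. Then $cM\le k^2\le M$, and Lemma 9 completes the proof.

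## SUMMARY

Convexity and a margin each limit the number of first-layer threshold neurons that a classification problem can demand. In dimension at least 4, and for margin at most $1/2$, the two assumptions together improve the worst case by no more than a constant factor over the better of the two limits. The requirement grows as $N^2$ until $N$ reaches order $\sqrt{d/\varepsilon}$, and thereafter it remains of order $d/\varepsilon$. The dependence on $d$ refers to the unit cube and the maximum norm. For fixed $d$ and small $\varepsilon$, another norm changes only the constants.

In dimension at least 6436, with $N^2\ge d$, the largest margin at which every pair of classes can still demand its own neuron is of order $d/N^2$. For the case $N=2d$ of Alltop's conjecture, this margin is of order $1/d$.

Two questions are left open. In dimension 3 our bounds differ by a logarithmic factor. For $3\le d<6436$, we have not shown that the exact value $\binom N2$ can be attained with margin of order $1/N^2$. The plane behaves differently, since a number of lines proportional to $N$ always suffices there (Reference 12).

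## Appendix

## SPLITTING OF POLYNOMIALS

We prove Lemma 3. Since $\|\ell\|_1$ is the sum of $|\ell(\mu)|$ over the $D$ monomials $\mu$, it suffices to bound $|\ell(\mu)|$ for each monomial.

For distinct $u,u'\in U$, choose $i$ with $|u_i'-u_i|=\|u'-u\|$, and put

$$\theta_{uu'}(t)=\frac{t_i-u_i}{u_i'-u_i}.$$

This affine function is 0 at $u$ and 1 at $u'$. Its coefficients have absolute value at most $1/\|u'-u\|$.

PROOF OF (a). Write $\mu$ as a product of seven factors, each equal to 1 or to a variable. For such a factor $f$, and for $u\in S$ and $u'\in S'$, we have

$$f=f(u')\theta_{uu'}+\bigl(f-f(u')\theta_{uu'}\bigr). \tag{A}$$

The first summand vanishes at $u$, and the second vanishes at $u'$. Both are affine, with coefficients of absolute value at most $2/\Delta$.

Form one list containing each point of $S$ twice, and another containing each point of $S'$ twice. Apply Equation A to the first factor, using the first entries $u$ and $u'$ of the lists. This splits $\mu$ into two terms. For the first term, delete that entry $u$ from its list. For the second, delete that entry $u'$. Continue in each term with the next factor and that term's lists, stopping when either list is empty. Each list has at most four entries, so seven factors are enough.

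We obtain $\mu$ as a sum of at most $2^7$ products of seven affine functions. Each product has two designated factors vanishing at each point of $S$, or two designated factors vanishing at each point of $S'$. No factor is designated twice.

Every factor has nine coefficients, with absolute sum at most $18/\Delta$. It is therefore bounded by $18/\Delta$ on the unit cube. If it vanishes at $u$, it is also bounded by $(18/\Delta)|t-u|$. Consequently, each product lies in $(18/\Delta)^7F(S)$ or in $(18/\Delta)^7F(S')$, and

$$|\ell(\mu)|\le(36/\Delta)^7\,(|\ell|_S+|\ell|_{S'}).$$

PROOF OF (b). Write $S=\{u,u'\}$ and $S'=\{u,u''\}$, and put

$$Q'=\bigl(\mu(u')-\mu(u)\bigr)\,\theta_{uu'}\,\theta_{u''u'},\qquad Q=\mu-\mu(u)-Q'.$$

Then $Q$ vanishes on $S$, and $Q'$ vanishes on $S'$. The coefficients of each have absolute sum at most $C\delta^{-2}$. Since $P_S\ge\delta^4$ on $U-S$, we have $Q\in C\delta^{-6}F(S)$. Similarly, $Q'\in C\delta^{-6}F(S')$. It follows that

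$$|\ell(\mu)|\le|\ell(1)|+C\delta^{-6}\,(|\ell|_S+|\ell|_{S'}),$$

which proves (b).
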